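# On stable duopolies in constant sum loss systems: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal, Kavitha and Nair (2023) studied coalition formation among Erlang-B providers who own identical servers and compete for a fixed market. They showed that, when only mergers and splits may block and there are at least three providers, the stable outcomes are duopolies, apart from one case involving the grand coalition. They also determined the stable duopolies in heavy and light traffic. We give a short, self-contained proof of this characterisation. In heavy traffic, one exact identity for idle servers replaces their analytic continuation, differentiation and Taylor expansions. The proof also yields explicit thresholds. With $N$ servers and total offered load $\Lambda$, every duopoly is stable if $\Lambda\ge N^2$. If $\Lambda\le N^{-N/2}$, a duopoly is stable exactly when neither coalition has a proper sub-coalition owning more than half of all servers. Stability of a duopoly here means stability for all payoffs under their imperfect assessment rule, and for proportional payoffs under their perfect assessment rule.

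*Subject Classification:* Games: Cooperative; Queues: Markovian

## 1. Introduction

A large pool of servers can take more traffic per server than a small one at the same blocking probability. Providers who compete for a fixed market therefore have a reason to merge. The last merger gains nothing, however, since it leaves no rival from whom to take customers.

Singhal, Kavitha and Nair (2023), henceforth SKN, model this as a partition form game. Their main result is that the stable outcomes are essentially duopolies (their Theorems 3–6), together with a complete description of the stable duopolies in heavy and light traffic (their Theorems 8 and 9).

Most of their technical work concerns heavy traffic. They extend the Erlang formula to real capacities, differentiate the equilibrium with respect to capacity, and expand the resulting integrals with uniform error bounds. This takes five lemmas (their Lemmas 3–7) and gives no explicit threshold. In this paper we prove their characterisation using only finite sums and monotonicity.

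### Our contributions

- We derive the heavy traffic theorem from the balance equations of the loss system, summed once without weights and once with weights (Section 5). The argument gives the threshold $N^2$, whose order cannot be improved in general (Section 6).

- We obtain the structural results from the monotonicity of a single function (Sections 2–4). This includes the fact that no split of the smaller coalition in a duopoly can block proportional payoffs, a step that SKN assert without proof.

- We give a necessary and sufficient test for the stability of a duopoly at any load (Section 4), and an explicit light traffic threshold (Section 5).

Two side statements in Theorem 6 of SKN are false without a qualification, and we prove them in corrected form. Instability of the grand coalition requires at least three providers. Stability on a neighbourhood of the proportional payoff vector requires the absence of ties; Section 6 gives a counterexample otherwise.

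### Related Literature

We draw on two bodies of work.

*Coalition formation:* The model and the restricted blocking rules are due to SKN, who announced part of their results in Singhal et al. (2021). We know of no proof of the characterisation other than theirs. We keep their reduction of duopoly stability to a comparison of per-server loads. We also keep their arguments for three or more coalitions, for a dominant provider and for the Shapley value, and we quantify their light traffic argument. Our proof of Theorem 2 is the classical proof that an essential constant sum game has an empty core (see Owen 1995).

*Erlang loss systems:* Economies of scale for the Erlang formula are classical (Smith and Whitt 1981). So are bounds based on conservation of load (Sobel 1980, Heyman 1980); see also Harel (1988) and Berezner et al. (1998) for related bounds. Our step is to apply the conservation law to both sides of a duopoly and eliminate the common blocking probability. The resulting identity is an exact form of a limit in Lemma 6 of SKN. Everything we use is proved below.

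## 2. Model and Preliminaries

### 2.1. System model

The providers form a set $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. Provider $i$ owns $N_i$ identical servers, where $N_1\ge\dots\ge N_n\ge1$. A coalition is a nonempty set $C\subseteq\mathcal N$. We write $N_C=\sum_{i\in C}N_i$ and $N=N_{\mathcal N}$.

Customers arrive at total rate $\Lambda>0$. We take the mean service time to be one; for a mean of $1/\mu$, replace $\Lambda$ by $\Lambda/\mu$ in all thresholds. A pool of $k$ servers offered load $a$ has blocking probability
$$B(k,a)=\frac{a^k/k!}{\sum_{j=0}^k a^j/j!}.$$

### 2.2. User behavior: Wardrop equilibrium

Given a partition $\mathcal P$ of $\mathcal N$, a *Wardrop equilibrium* is a family of positive rates $(\lambda_C^{\mathcal P})_{C\in\mathcal P}$ that sum to $\Lambda$ and make $B(N_C,\lambda_C^{\mathcal P})$ the same for all $C\in\mathcal P$. The *pessimal worth* of a coalition $Q$ is
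$$\underline\lambda_Q=\min_{\mathcal P\ni Q}\lambda_Q^{\mathcal P}.$$

For an integer $1\le k\le N-1$, let $\lambda_k$ be the equilibrium rate of a pool of $k$ servers that faces one pool of $N-k$ servers. Let $b_k=b_{N-k}$ be their common blocking probability, and put
$$\Psi(k)=\lambda_k/k.$$
The following theorem applies to any list of pool sizes, so these quantities are well defined (proof in Appendix A).

**Theorem 1.** *Every partition has a unique Wardrop equilibrium, and its rates are continuous and strictly increasing in $\Lambda$. Moreover:*

*(i) If two or more coalitions, but not all, merge, then every other coalition's rate strictly falls, and the total rate of the merging coalitions strictly rises.*

*(ii) $\underline\lambda_Q=\lambda_{N_Q}$ for every coalition $Q\ne\mathcal N$.*

*(iii) $\Psi(k)-\Lambda/N$ has the same sign as $k-N/2$.*

*(iv) $\Psi$ is strictly increasing on $1\le k\le N/2$.*

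### 2.3. Coalition formation game

A *configuration* $(\mathcal P,\Phi)$ consists of a partition and a vector $\Phi=(\phi_i)\in\mathbb R_+^n$ that is *consistent* with it. This means $\phi(C)=\lambda_C^{\mathcal P}$ for all $C\in\mathcal P$, where $\phi(C)=\sum_{i\in C}\phi_i$. The *proportional* vector $\Phi_p$ is given by $\phi_{p,i}=N_i\lambda_C^{\mathcal P}/N_C$ for $i\in C\in\mathcal P$. A configuration is *stable* under a blocking rule if no coalition blocks it.

## 3. Classical Blocking and Stability

Under **GB-PA** (general blocking, perfect assessment), any coalition $Q\notin\mathcal P$ blocks $(\mathcal P,\Phi)$ if
$$\underline\lambda_Q>\phi(Q).\tag{1}$$
This rule leaves nothing stable (proof in Appendix B).

**Theorem 2** (SKN, Theorem 2). *If $n\ge3$, no configuration is stable under GB-PA.*

## 4. Restricted Blocking and Stability

### 4.1. The two rules

A *merger* is a union of two or more coalitions of $\mathcal P$. A *split* is a nonempty proper subset of one coalition of $\mathcal P$. Under the restricted rules, only mergers and splits may block.

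Under **RB-PA** (restricted blocking, perfect assessment), such a $Q$ blocks if (1) holds.

Under **RB-IA** (restricted blocking, imperfect assessment), such a $Q$ blocks if
$$\underline\lambda_Q>\phi_p(Q)\quad\text{and}\quad\lambda_Q^{\hat{\mathcal P}}>\phi(Q),\tag{2}$$
where $\hat{\mathcal P}$ consists of $Q$ and the nonempty sets $C\setminus Q$ with $C\in\mathcal P$.

Since $\lambda_Q^{\hat{\mathcal P}}\ge\underline\lambda_Q$, conditions (1) and (2) are equivalent whenever $\phi(Q)=\phi_p(Q)$. Thus the two rules agree on all mergers, and they agree on all splits when $\Phi=\Phi_p$. All results of this section are proved in Appendix B, except the closing remark, which is proved in place.

### 4.2. Partitions other than duopolies

**Theorem 3** (SKN, Theorems 3, 4 and 6(i)–(ii)).

*(i) No configuration with three or more coalitions is stable under RB-IA or RB-PA.*

*(ii) If $n\ge3$, no configuration of the grand coalition is stable under RB-PA.*

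*(iii) Under RB-IA, the grand coalition has a stable configuration if and only if $N_1\ge N/2$. In that case, every consistent $\Phi$ with $\phi_1\ge\max\{\underline\lambda_Q:1\in Q\subsetneq\mathcal N\}$ is stable.*

Part (ii) fails for $n=2$, where the payoff vector $(\lambda_{N_1},\lambda_{N_2})$ is stable.

### 4.3. Duopolies

A *duopoly* is a partition $\mathcal P=\{C_1,C_2\}$, labelled so that $N_{C_1}\ge N_{C_2}$.

**Lemma 1.** *For a duopoly $\mathcal P$, the following are equivalent:*

*(a) $(\mathcal P,\Phi)$ is stable under RB-IA for every consistent $\Phi$;*

*(b) $(\mathcal P,\Phi_p)$ is stable under RB-PA;*

*(c) $\Psi(N_Q)\le\Psi(N_C)$ for every split $Q\subsetneq C\in\mathcal P$.*

We call such a duopoly *stable*. The next theorem shows that only large splits need to be tested.

**Theorem 4** (cf. SKN, Theorems 5 and 6(iii)).

*(i) A duopoly is stable if and only if*
$$\Psi(N_Q)\le\Psi(N_{C_1})\quad\text{for all }Q\subsetneq C_1\text{ with }N_Q>N/2.\tag{3}$$

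*(ii) A duopoly is stable if there is no such $Q$, or if one of its coalitions maximises $\Psi(N_C)$ over all coalitions $C\neq\mathcal N$. In particular, a stable duopoly always exists.*

*(iii) Under RB-PA, all consistent vectors in some neighbourhood of $\Phi_p$ are stable if and only if every inequality in (3) is strict. At least one duopoly has this property.*

**Shapley value** (SKN, Theorem 7). Suppose that both coalitions of a duopoly have at most two members. For $C=\{i,j\}\in\mathcal P$, let $\mathcal P'$ be obtained by separating $i$ and $j$. The Shapley payoff defined by SKN is
$$\phi_i=\lambda^{\mathcal P'}_{\{i\}}+\tfrac12\big(\lambda_C^{\mathcal P}-\lambda^{\mathcal P'}_{\{i\}}-\lambda^{\mathcal P'}_{\{j\}}\big).$$
The bracket is positive by Theorem 1(i), so $\phi_i>\underline\lambda_{\{i\}}$ and no split blocks. The only merger is $\mathcal N$, which gains nothing. Hence this configuration is stable under RB-PA.

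## 5. Stable Duopolies: Heavy and Light Traffic

By Lemma 1, it remains to determine the shape of $\Psi$. The proofs are in Appendix B.

### 5.1. Heavy Traffic

**Theorem 5** (SKN, Theorem 8, with an explicit threshold). *If $\Lambda\ge N^2$, then $\Psi$ is strictly increasing on $\{1,\dots,N-1\}$. Consequently, every duopoly is stable under RB-IA for all consistent payoffs, and under RB-PA for proportional payoffs.*

Consider the pool of $k$ servers at its equilibrium load $\lambda_k$. Let $J_k$ be its stationary mean number of idle servers, conditional on at least one being idle. Clearly $1\le J_k\le k$.

**Lemma 2.** *For every $\Lambda>0$ and $1\le k\le N-1$,*
$$N\Psi(k)=\Lambda+J_{N-k}-\Big(\frac Nk-1\Big)J_k.\tag{4}$$
*If $\Lambda>2N$, then*
$$1\le J_k<1+\frac1{\Lambda/N-2}.\tag{5}$$

The lemma explains the theorem. A heavily loaded pool rarely has two idle servers, so each $J_k$ is close to $1$. Then (4) makes $\Psi(k)$ close to $(\Lambda+2)/N-1/k$, which increases with $k$.

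### 5.2. Light Traffic

**Theorem 6** (SKN, Theorem 9, with an explicit threshold). *If $\Lambda\le N^{-N/2}$, then $\Psi$ is strictly decreasing on $N/2<k\le N-1$. Consequently, a duopoly is stable if and only if there is no $Q\subsetneq C_1$ with $N_Q>N/2$.*

In this regime any majority pool attracts nearly all customers, so additional servers only lower its load per server.

## 6. Case Studies

**The order $N^2$ is needed.** Take $N$ providers with one server each. Let $\Lambda=cN^2$ for a fixed $c\in(0,1/2)$, and let $N\to\infty$.

By (5), $J_k=1+O(1/N)$ uniformly in $k$. By (4), $\lambda_2=2cN+O(1)$. Directly from the definition, $J_1=1$ and $J_2=1+1/(1+\lambda_2)$. Hence (4) gives
$$N\big(\Psi(N-2)-\Psi(N-1)\big)=\frac1{1+\lambda_2}-\frac{2J_{N-2}}{N-2}+\frac{J_{N-1}}{N-1}=\Big(\frac1{2c}-1\Big)\frac1N+O(N^{-2}).$$
This is positive for large $N$, so the duopoly with capacities $N-1$ and $1$ is not stable.

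**Ties occur.** Take capacities $(3,1,1)$ and $\mathcal P=\{\{1,2\},\{3\}\}$. Condition (3) reads $\Psi(3)\le\Psi(4)$. The difference $\Psi(4)-\Psi(3)$ is continuous in $\Lambda$. It is negative for small $\Lambda$ by Theorem 6 and positive for large $\Lambda$ by Theorem 5, so it vanishes at some load.

At that load $\mathcal P$ is stable. Yet any transfer from provider 1 to provider 2, starting at $\Phi_p$, lets $\{1\}$ block under RB-PA. The neighbourhood assertion in Theorem 6(iii) of SKN therefore needs the strictness condition of Theorem 4(iii).

## 7. Conclusions and Future Work

Theorems 2–4 use only the monotonicity properties of the Erlang formula recorded in (6) below. The heavy traffic theorem needs only the balance equations in addition. We have not determined the best constant in the threshold $N^2$. Nor have we shown that the set of stable duopolies grows with $\Lambda$ between the two regimes, as it does in the numerical example of SKN.

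## Appendix A. Proof of Theorem 1

For $\rho>0$, the Erlang formula gives
$$\frac1{B(k,k\rho)}=\sum_{j=0}^k\rho^{-j}\prod_{i=0}^{j-1}\Big(1-\frac ik\Big).$$
As a function of $\rho$, the right side decreases strictly and continuously from $\infty$ to $1$. Raising $k$ decreases no term and adds a positive one. So for each $b\in(0,1)$ there is a unique $r_k(b)>0$ with $B(k,k\,r_k(b))=b$. The map $r_k$ is a continuous bijection from $(0,1)$ to $(0,\infty)$, and
$$r_k(b)\text{ is strictly increasing in }b\text{ and in }k.\tag{6}$$

An equilibrium with common blocking probability $b$ is precisely a family $\lambda_C^{\mathcal P}=N_C\,r_{N_C}(b)$ with
$$\sum_{C\in\mathcal P}N_C\,r_{N_C}(b)=\Lambda.\tag{7}$$
The left side is a continuous increasing bijection from $(0,1)$ to $(0,\infty)$. This proves existence and uniqueness, as well as continuity and strict monotonicity in $\Lambda$.

(i) Merging coalitions into $Q$ replaces each of their factors $r_{N_C}(b)$ in (7) by the larger $r_{N_Q}(b)$. The solution $b$ therefore strictly falls, and so does the rate of every other coalition. There is at least one other coalition, and $Q$ receives what the others lose.

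(ii) By (i), merging all coalitions other than $Q$ can only lower the rate of $Q$.

(iii) The number $\Lambda/N$ is a weighted average, with positive weights, of $\Psi(k)=r_k(b_k)$ and $\Psi(N-k)=r_{N-k}(b_k)$. By (6), these two are ordered as $k$ and $N-k$ are.

(iv) Suppose that $j<k\le N/2$ and $r_j(b_j)=\Psi(j)\ge\Psi(k)=r_k(b_k)$. Then (6) forces $b_j>b_k$, and hence
$$\Psi(N-j)=r_{N-j}(b_j)>r_{N-k}(b_k)=\Psi(N-k)\ge\Psi(k).$$
It follows that
$$\Lambda=j\Psi(j)+(N-j)\Psi(N-j)>j\Psi(k)+(N-j)\Psi(N-k)\ge k\Psi(k)+(N-k)\Psi(N-k)=\Lambda,$$
a contradiction. ∎

## Appendix B. Remaining Proofs

**Proof of Theorem 2.** In a stable configuration, $\phi(Q)\ge\underline\lambda_Q$ for every coalition $Q$; for $Q\in\mathcal P$ this holds by the definition of $\underline\lambda_Q$. Taking $Q=\mathcal N\setminus\{i\}$ and using Theorem 1(ii) gives
$$\phi_i\le\Lambda-\lambda_{N-N_i}=\lambda_{N_i}.$$
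Thus $\Lambda\le\sum_i\lambda_{N_i}$. But $n\ge3$, so Theorem 1(i) shows that each provider $i$ receives strictly more than $\lambda_{N_i}$ in the partition into singletons. These rates sum to $\Lambda$, a contradiction. ∎

**Proof of Theorem 3.** (i) Let $Q$ be the merger of all coalitions but one. Theorem 1(i) and (ii) give $\underline\lambda_Q>\phi(Q)$, so $Q$ blocks under both rules.

(ii) Every coalition $Q\ne\mathcal N$ is a split of the grand coalition. So RB-PA coincides with GB-PA here, and Theorem 2 applies.

(iii) By Theorem 1(ii) and (iii), condition (2) for a split $Q$ of $\mathcal N$ reads
$$N_Q>N/2\quad\text{and}\quad\lambda_{N_Q}>\phi(Q).$$
Suppose that $N_1<N/2$. Choose $i$ with $\phi_i\ge N_i\Lambda/N$, and let $Q=\mathcal N\setminus\{i\}$. Then $N_Q>N/2$ and $\phi(Q)\le N_Q\Lambda/N<\lambda_{N_Q}$, so $Q$ blocks.

Suppose that $N_1\ge N/2$. Every split $Q$ with $N_Q>N/2$ contains provider 1, so the stated bound gives $\phi(Q)\ge\phi_1\ge\lambda_{N_Q}$. No split blocks. The bound is met by $\phi_1=\Lambda$. ∎

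**Proof of Lemma 1.** The only merger is $\mathcal N$, and it never blocks because $\underline\lambda_{\mathcal N}=\Lambda=\phi(\mathcal N)$. For a split $Q\subsetneq C$, we have
$$\underline\lambda_Q=N_Q\Psi(N_Q),\qquad\phi_p(Q)=N_Q\Psi(N_C).$$
Hence (b) is equivalent to (c). If (c) holds, the first inequality in (2) fails for every split, which gives (a). Finally, (a) implies (b) because the two rules agree at $\Phi_p$. ∎

**Proof of Theorem 4.** (i) Let $Q\subsetneq C\in\mathcal P$ be a split with $N_Q\le N/2$. Then $\Psi(N_Q)<\Psi(N_C)$, by Theorem 1(iv) if $N_C\le N/2$ and by Theorem 1(iii) otherwise. Every other split lies in $C_1$. Now apply Lemma 1.

(ii) If there is no such $Q$, then (3) is vacuous. A maximiser $C$ satisfies $\Psi(N_C)\ge\Psi(N-N_C)$, so $N_C\ge N/2$ by Theorem 1(iii). We may therefore take $C_1=C$, and (3) holds.

(iii) Suppose that (3) is strict. By the proof of (i), $\phi_p(Q)>\underline\lambda_Q$ for each of the finitely many splits, and these inequalities persist near $\Phi_p$.

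Otherwise $\phi_p(Q)\le\underline\lambda_Q$ for some split $Q\subsetneq C_1$. All entries of $\Phi_p$ are positive, so we can move an arbitrarily small amount from a member of $Q$ to a member of $C_1\setminus Q$. Then $Q$ blocks.

To make (3) strict, take for $C_1$ a maximiser in (ii) that is minimal under inclusion. ∎

**Proof of Theorem 5.** There is nothing to prove for $N=2$, so let $N\ge3$ and $\delta=1/(N-2)$. By (5), $1\le J_k<1+\delta$ for every $k$. For $1\le k\le N-2$, identity (4) gives
$$N\Psi(k)<\Lambda+(1+\delta)-\Big(\frac Nk-1\Big)=\Lambda+2+\delta-\frac Nk,$$
$$N\Psi(k+1)\ge\Lambda+1-\Big(\frac N{k+1}-1\Big)(1+\delta)=\Lambda+2+\delta-\frac{N(1+\delta)}{k+1}.$$
Since $\delta\le1/k$, we have $(1+\delta)/(k+1)\le1/k$. Hence $\Psi(k)<\Psi(k+1)$, and every duopoly satisfies Lemma 1(c). ∎

**Proof of Lemma 2.** Let $p_j$ be the stationary probability that $j$ of the $k$ servers are idle. It is proportional to $\lambda_k^{k-j}/(k-j)!$ for $0\le j\le k$, and we put $p_{k+1}=0$. Then $p_0=b_k$, $\sum_jjp_j=(1-b_k)J_k$, and
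$$\lambda_k\,p_{j+1}=(k-j)\,p_j,\qquad0\le j\le k.\tag{8}$$

Sum (8) over $j$ and multiply by $z=1/(1-b_k)$. Do the same for the rival pool, which has the same $z$. This gives
$$\lambda_k=kz-J_k,\qquad\lambda_{N-k}=(N-k)z-J_{N-k}.$$
Adding the two equations yields $Nz=\Lambda+J_k+J_{N-k}$. Substituting this into $\Psi(k)=z-J_k/k$ proves (4). As $J_k\le k$, we also obtain
$$\Psi(k)\ge z-1>\Lambda/N-1.$$

Next, multiply (8) by $j$, bound $k-j$ by $k$, sum over $j$ and multiply by $z$. The result is $\lambda_k(J_k-1)\le kJ_k$, that is,
$$(\Psi(k)-1)(J_k-1)\le1.$$
The last two displays give (5). ∎

**Proof of Theorem 6.** Let $N/2<k\le N-1$ and $m=N-k$. The Erlang formula gives
$$e^{-\Lambda}\frac{\lambda_m^m}{m!}\le B(m,\lambda_m)=B(k,\lambda_k)\le\frac{\Lambda^k}{k!}.$$
Since $\Lambda\le1/2$ and $k\ge m+1\ge2$, we have $e^\Lambda<2\le k!/m!$. Therefore
$$(\lambda_m/\Lambda)^m\le\Lambda^{k-m}\le\Lambda\le N^{-m},$$
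so $\lambda_k=\Lambda-\lambda_m\ge(1-1/N)\Lambda$. If $k\le N-2$, it follows that
$$\Psi(k)\ge\Big(1-\frac1N\Big)\frac\Lambda k\ge\frac\Lambda{k+1}>\Psi(k+1).$$
Thus every $Q\subsetneq C_1$ with $N_Q>N/2$ violates (3), and Theorem 4(i) completes the proof. ∎
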